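\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{A Short Proof of the Quantum Speedup for Shapley Value Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shapley values are a standard way to attribute the output of a model to its inputs.
Burge, Barbeau and Garcia-Alfaro showed that a quantum computer can estimate them with a nearly quadratic advantage over random sampling.
Their proof passes through the beta function, Darboux sums, Stirling's formula and a reversible arcsine circuit.
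We give a proof that uses none of these.
Every player receives a random key, and the coalition consists of those whose key is smaller than that of the player under study.
Hadamard gates and comparisons prepare this coalition, and one union bound controls the error.
We recover the gate bound, without its $\log^2$ term and without advance knowledge of the mean being estimated.
One symbol in the original bound must be read as that mean; we show that the other reading is false.
\end{abstract}

\section{Introduction}

People affected by an automated decision often need to know which inputs were responsible for it.
A common answer treats the inputs as players in a cooperative game and reports their Shapley values~\cite{shapley,lundberg}.
A Shapley value averages over exponentially many coalitions, so it is usually estimated by sampling, at a cost proportional to $\epsilon^{-2}$ for error $\epsilon$~\cite{castro}.

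Burge, Barbeau and Garcia-Alfaro~\cite[Theorem~5]{burge} reduced this to $\epsilon^{-1}$, up to logarithms, on a quantum computer.
They prepare a superposition of coalitions with approximately the Shapley weights, evaluate the game on it, and apply amplitude estimation.
Nearly all the work lies in the first step.
Each weight is written as an integral and approximated by a Riemann sum.
The errors are bounded one coalition size at a time and then added up with Stirling's formula.
The circuit needs an arcsine routine from a separate paper~\cite{cordic}.

In this paper, we bound the error of the whole distribution at once.
If the players hold independent uniform real keys, those who precede a given player form a coalition with exactly the Shapley weights.
Rounding changes this coalition only when another key is very close to that player's key.
This is the entire analysis of the first step, and it also tells us the circuit, which only compares integers.
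The one result our proof imports is amplitude estimation, which~\cite{burge} imports as well.

Section~\ref{sec:background} fixes the notation and the model.
Section~\ref{sec:algorithm} contains the algorithm and the complete proof.
Section~\ref{sec:voting} treats voting games, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.
The appendices, on the reading of the original statement and on saving qubits, are not used in the proof.

\section{Background}
\label{sec:background}

We keep the notation of~\cite{burge} where possible. It is collected in Table~\ref{tab:notation}.

\begin{table}[ht]
\centering\small
\caption{Main symbols}\label{tab:notation}
\begin{tabular}{lll}
\hline
$G=(F,V)$, $i$ & : & Game with $n+1$ players, and the player under study (Definition~\ref{def:shapley})\\
$\avg{f}$ & : & Average of $f$ under the Shapley weights $\gamma(n,m)$ (Definition~\ref{def:shapley})\\
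$\Phi_i^\pm$, $\Phi_i$ & : & Mean value with and without $i$, and their difference (Definition~\ref{def:shapley})\\
$\Delta V$, $\hat V^\pm$ & : & Width of the range of $V$, and the rescaled values (Definition~\ref{def:circuit})\\
$U_V^\pm$, $C_V(\delta)$ & : & Value circuits, and their cost at error $\delta$ (Definition~\ref{def:circuit})\\
\hline
\end{tabular}
\end{table}

\begin{definition}[Shapley value~\cite{shapley}]\label{def:shapley}
A game consists of players $F=\{0,\dots,n\}$, $n\ge1$, and a real function $V$ on the subsets of $F$ with $V(\emptyset)=0$.
Fix $i\in F$. For a function $f$ on the subsets of $F\setminus\{i\}$, write
\[
\avg{f}=\sum_{S\subseteq F\setminus\{i\}}\gamma(n,|S|)\,f(S),
\qquad \gamma(n,m)=\frac{m!\,(n-m)!}{(n+1)!}.
\]
Let $V^+(S)=V(S\cup\{i\})$, $V^-(S)=V(S)$ and $\Phi_i^\pm=\avg{V^\pm}$.
The Shapley value of $i$ is $\Phi_i=\Phi_i^+-\Phi_i^-$.
\end{definition}

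Each of the $n+1$ coalition sizes has total weight $1/(n+1)$, so the weights sum to one.
We measure cost in one- and two-qubit gates.

\begin{definition}[Value circuit]\label{def:circuit}
Given bounds $V_{\min}\le V\le V_{\max}$, put $\Delta V=V_{\max}-V_{\min}>0$ and $\hat V^\pm=(V^\pm-V_{\min})/\Delta V$.
A value circuit $U_V^\pm$ with error $\delta$ is a unitary circuit with the following property.
If its $n$-qubit player register \texttt{Pl} holds the indicator string of $S$ and its other qubits start at zero, its utility qubit \texttt{Ut} reads $1$ with a probability $p^\pm(S)$ such that $|p^\pm(S)-\hat V^\pm(S)|\le\delta$.
We write $C_V(\delta)$ for the cost of these circuits.
\end{definition}

\begin{theorem}[Amplitude estimation {\cite[Theorem~12]{bhmt}}]\label{thm:ae}
Let $\mathcal A$ be a unitary circuit whose output qubit reads $1$ with probability $a$ on the all-zero input.
For each integer $t\ge1$, there is an algorithm that returns $\tilde a\in[0,1]$ such that, with probability at least $8/\pi^2$,
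\[
|\tilde a-a|\le 2\pi\sqrt{a(1-a)}/t+\pi^2/t^2 .
\]
It uses two Fourier transforms modulo $t$ and $O(t)$ controlled applications of $\mathcal A$, of $\mathcal A^{-1}$, and of sign flips on the all-zero state and on output $1$.
\end{theorem}

If $\mathcal A$ has $g$ gates, it touches $O(g)$ qubits, so each of these applications costs $O(g)$.
Given $0<s\le1$, let $t$ be the least power of two above $\pi/s$; the Fourier transforms then cost $O(\log^2t)$.
By taking the median of a constant number of runs, we obtain, with any fixed success probability below one,
\begin{equation}\label{eq:ae}
|\tilde a-a|\le 2s\sqrt a+s^2\qquad\text{using } O(g/s)\text{ gates}.
\end{equation}

\section{Quantum Algorithm with Random Keys}
\label{sec:algorithm}

\begin{mdframed}
\textbf{Shapley Value Estimation with Random Keys}

\medskip\noindent
\textbf{Input:} A player $i$, an error $0<\epsilon\le\Delta V$, and circuits $U_V^\pm$ with error $\epsilon/(4\Delta V)$.
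Put
\[
\eta=\frac{\epsilon}{8\Delta V},\qquad \ell=\lceil\log_2(n/\eta)\rceil .
\]

\noindent
\textbf{Step 1:} With Hadamard gates, give every player $j\in F$ a key $k_j$ in uniform superposition over $\{0,\dots,2^\ell-1\}$.
Write the coalition $S=\{j:k_j<k_i\}$ into \texttt{Pl}.

\medskip\noindent
\textbf{Step 2:} Apply $U_V^\pm$. Steps 1 and 2 form a circuit $\mathcal A$ with output qubit \texttt{Ut}.

\medskip\noindent
\textbf{Step 3:} Apply~\eqref{eq:ae} to $\mathcal A$ with $s=\sqrt{\eta/6}$, obtaining $a_1$, and put $b=2(a_1+\eta)$.
Apply it again with $s=\eta/(3\sqrt b)$, obtaining $a_2$.
Return $\tilde\Phi_i^\pm=V_{\min}+a_2\,\Delta V$.

\medskip\noindent
\textbf{Output:} $\tilde\Phi_i^+-\tilde\Phi_i^-$, after running the three steps for both signs.
\end{mdframed}

The following lemma is the error analysis of Step~1.
We need only the case $r(k)=k2^{-\ell}$, but the general case has the same proof and also covers the state used in~\cite{burge}.

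\begin{lemma}\label{lem:keys}
For $0\le k<2^\ell$, fix $r(k)\in[k2^{-\ell},(k+1)2^{-\ell}]$.
Choose $k$ uniformly, and then put each $j\ne i$ into $S$ independently with probability $r(k)$.
For every $f$ with values in $[0,1]$,
\[
\bigl|\E f(S)-\avg{f}\bigr|\le n2^{-\ell}.
\]
\end{lemma}

\begin{proof}
Let $x_0,\dots,x_n$ be independent and uniform on $[0,1)$, and let $T=\{j:x_j<x_i\}$.
A given set of $m$ players other than $i$ equals $T$ in $m!\,(n-m)!$ of the $(n+1)!$ equally likely orders.
Hence $\E f(T)=\avg{f}$.

We may realize $S$ by taking $k=\lfloor2^\ell x_i\rfloor$ and $S=\{j\ne i:x_j<r(k)\}$.
Then $S\ne T$ only if one of the $n$ other points $x_j$ falls between $x_i$ and $r(k)$.
This interval is determined by $x_i$ and has length at most $2^{-\ell}$.
Thus $|\E f(S)-\E f(T)|\le\Pr(S\ne T)\le n2^{-\ell}$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix a success probability below one.
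With at least that probability, for both signs, $|\tilde\Phi_i^\pm-\Phi_i^\pm|\le\epsilon/2$ and the computation of $\tilde\Phi_i^\pm$ takes
\begin{equation}\label{eq:main}
O\!\left(\frac{\sqrt{\Delta V\,(\Phi_i^\pm-V_{\min}+\epsilon)}}{\epsilon}
\left[n\log\frac{2n\Delta V}{\epsilon}+C_V\!\left(\frac{\epsilon}{4\Delta V}\right)\right]\right)
\end{equation}
gates. In particular, the output is then within $\epsilon$ of $\Phi_i$.
\end{theorem}

\begin{proof}
Let $\mu=\avg{\hat V^\pm}=(\Phi_i^\pm-V_{\min})/\Delta V$, and let $a$ be the probability that $\mathcal A$ outputs $1$.

\emph{Steps 1 and 2.}
Different tuples of keys are orthogonal and $U_V^\pm$ does not act on them, so $a=\E\,p^\pm(S)$ for independent uniform keys.
Given $k_i=k$, the other players enter $S$ independently with probability $k2^{-\ell}$.
The value circuit has error $2\eta$, so Lemma~\ref{lem:keys} with $f=\hat V^\pm$ gives
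\begin{equation}\label{eq:bias}
|a-\mu|\le2\eta+n2^{-\ell}\le3\eta .
\end{equation}

\emph{Step 3.}
There are four uses of~\eqref{eq:ae} in all, so we can make them all succeed with the required probability. Suppose they do.
Since $2s\sqrt a\le a/2+2s^2$, the first estimate satisfies $|a_1-a|\le(a+\eta)/2$. That is,
\[
a+\eta\le b\le3(a+\eta).
\]
The second therefore satisfies $|a_2-a|\le2\eta/3+\eta/9<\eta$.
With~\eqref{eq:bias}, this gives $|\tilde\Phi_i^\pm-\Phi_i^\pm|\le4\eta\,\Delta V=\epsilon/2$.

\emph{Cost.}
To test $u<v$ for $\ell$-bit integers, start from $c_0=0$ and compute $c_{d+1}=\operatorname{majority}(1-u_d,v_d,c_d)$ into a fresh qubit, from the least significant bit upward.
Then $c_\ell$ is the answer, at a cost of $O(\ell)$ gates.
Hence $\mathcal A$ has $g=O(n\ell+C_V(2\eta))$ gates.
Both values of $1/s$ in Step~3 are $O(\sqrt{a+\eta}/\eta)$.
By~\eqref{eq:bias}, the total is $O(g\sqrt{\mu+\eta}/\eta)$, which is~\eqref{eq:main}.
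\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
The bound in~\cite[Theorem~5]{burge} is printed as
\begin{equation}\label{eq:original}
O\!\left(\frac{\sqrt{\Delta V(\Phi_i-V_{\min})}}{\epsilon}
\left[\log^2\frac{n\Delta V}{\epsilon}+n\log\frac{n\Delta V}{\epsilon}+C_V\!\left(\frac{\epsilon}{4\Delta V}\right)\right]\right).
\end{equation}
In that statement, $\Phi_i$ is the rescaled mean of the utility qubit of a state $\ket{\phi^\pm}$, and this mean is $\Phi_i^\pm$.
If the symbol is instead read as $\Phi_i^+-\Phi_i^-$, the bound is false in general (Appendix~\ref{app:reading}), though true for voting games (Corollary~\ref{cor:voting}).

The derivation in~\cite[Appendix~D]{burge} assumes that the mean exceeds $V_{\min}$ by more than $\epsilon$.
Under that assumption, \eqref{eq:main} is~\eqref{eq:original} without the $\log^2$ term.
It also chooses the number of iterations using the unknown mean.
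With the same knowledge we could set $b=\mu+4\eta$ and skip the first estimate, and~\eqref{eq:main} would hold on every run.
Finally, the player register of $\ket{\phi^\pm}$ has a distribution of the form in Lemma~\ref{lem:keys}, so~\eqref{eq:bias} proves the accuracy claim for that state too.
\end{remark}

\begin{remark}[Common bias]
The formal definition of $C_V$ in~\cite{burge} bounds only the difference between the errors of $U_V^+$ and $U_V^-$.
A bias common to both can then hide $\Phi_i^\pm$, but it cancels in our output.
Indeed, if $a^\pm$ are the two values of $a$, Lemma~\ref{lem:keys} gives $|a^+-a^--\Phi_i/\Delta V|\le4\eta$, so the final error is at most $6\eta\,\Delta V<\epsilon$.
The cost is~\eqref{eq:main} with the means actually encoded, $V_{\min}+a^\pm\Delta V$, in place of $\Phi_i^\pm$.
\end{remark}

\section{Application to Voting Games}
\label{sec:voting}

A game is monotonic if enlarging a coalition never lowers its value.
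Weighted voting games are monotonic and take only the values $0$ and $1$.
For all games with these two properties, the cost can be tied to the Shapley value itself, as in~\cite[Example~1]{burge}.

\begin{corollary}\label{cor:voting}
Let $V$ be monotonic with values in $\{0,1\}$, let its value circuits be exact, with $V_{\min}=0$ and $V_{\max}=1$, and let $0<\epsilon\le1$.
With any fixed success probability below one, $\Phi_i$ can be estimated to within $\epsilon$ using
\[
O\!\left(\frac{\sqrt{\Phi_i+\epsilon}}{\epsilon}\left[n\log\frac{2n}{\epsilon}+C_V(0)\right]\right)
\]
gates.
\end{corollary}

\begin{proof}
The function $f=V^+-V^-$ is the exclusive or of $V^+$ and $V^-$, and $\avg f=\Phi_i$.
To compute it, copy \texttt{Pl} with CNOT gates, run $U_V^+$ and $U_V^-$ on the two copies, and add one utility qubit to the other modulo two.
Now use the proof of Theorem~\ref{thm:main} with $f$ in place of $\hat V^\pm$.
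\end{proof}

\begin{example}
In the running example of~\cite{burge}, three players hold $3$, $2$ and $1$ votes, and a motion needs $4$.
The first player is decisive exactly when $S\ne\emptyset$, so $\Phi_0=2/3$.
With $N=2^\ell$, Step~1 produces a nonempty coalition with probability
\[
1-\frac1N\sum_{k=0}^{N-1}\left(1-\frac kN\right)^2=\frac23-\frac1{2N}-\frac1{6N^2}.
\]
The error is within the bound $2/N$ of Lemma~\ref{lem:keys}.
\end{example}

\section{Related Work}
\label{sec:related}

The theorem, the value circuits and the three-step plan are due to Burge, Barbeau and Garcia-Alfaro~\cite{burge}, who extended their earlier work~\cite{qce}.
Their later paper on network security~\cite{network} sketches the algorithm with $r(k)=k2^{-\ell}$, still using arcsines, and refers to~\cite{burge} for the error analysis.
Jena, Shivottam and Mishra~\cite{qgshap} use the first efficient algorithm of~\cite{burge} to explain graph neural networks, and likewise rely on its proofs.
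We know of no other complete proof of the theorem.

The ingredients of our argument are all known.
The random-order description of the value goes back to Shapley~\cite{shapley} and underlies the sampler of Castro, G\'omez and Tejada~\cite{castro}.
Conditioning on $x_i$ gives Owen's integral formula~\cite{owen}.
Montanaro~\cite{montanaro} developed the acceleration of classical samplers by amplitude estimation.
Choosing its precision from a rough first estimate already appears in the counting algorithms of Brassard et al.~\cite{bhmt}.
Sanders et al.~\cite{sanders} replaced arcsines by comparisons in state preparation, and Berry et al.~\cite{berry} used random keys to prepare superpositions of permutations.
Our contribution is the observation that these ideas, joined by the coupling in Lemma~\ref{lem:keys}, replace both the special circuits and the analytic estimates of~\cite{burge}.

Appendix~\ref{app:space} uses exact quadrature of Owen's integral.
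This idea appears in classical algorithms, for instance with Gauss--Legendre nodes in the work of Mohammadi et al.~\cite{quadrashap}.

\section{Conclusion}
\label{sec:conclusion}

The quantum speedup for Shapley values follows from counting orders, one union bound and amplitude estimation.
The resulting gate bound is no larger than the original one and needs no advance knowledge of the answer.
The price of the simple circuit is $O(n\ell)$ work qubits, where~\cite{burge} uses $O(\ell)$.
The original theorem makes no claim about space, and Appendix~\ref{app:space} shows how to avoid this price when it matters.

\begin{thebibliography}{99}

\bibitem{shapley}
L.~S. Shapley.
A value for $n$-person games.
In \emph{Contributions to the Theory of Games II}, pages 307--317. Princeton University Press, 1953.

\bibitem{lundberg}
S.~M. Lundberg and S.-I. Lee.
A unified approach to interpreting model predictions.
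\emph{Advances in Neural Information Processing Systems}, 30, 2017.

\bibitem{castro}
J.~Castro, D.~G\'omez, and J.~Tejada.
Polynomial calculation of the Shapley value based on sampling.
\emph{Computers \& Operations Research}, 36(5):1726--1730, 2009.

\bibitem{burge}
I.~Burge, M.~Barbeau, and J.~Garcia-Alfaro.
A Shapley value estimation speedup for efficient explainable quantum AI.
arXiv:2412.14639, 2024.

\bibitem{cordic}
I.~Burge, M.~Barbeau, and J.~Garcia-Alfaro.
Quantum CORDIC -- arcsin on a budget.
arXiv:2411.14434, 2024.

\bibitem{bhmt}
G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp.
Quantum amplitude amplification and estimation.
\emph{Contemporary Mathematics}, 305:53--74, 2002. arXiv:quant-ph/0005055.

\bibitem{qce}
I.~Burge, M.~Barbeau, and J.~Garcia-Alfaro.
Quantum algorithms for Shapley value calculation.
In \emph{IEEE International Conference on Quantum Computing and Engineering}, 2023.

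\bibitem{network}
I.~Burge, M.~Barbeau, and J.~Garcia-Alfaro.
Identifying vulnerable nodes and detecting malicious entanglement patterns to handle $st$-connectivity attacks in quantum networks.
arXiv:2502.00446, 2025.

\bibitem{qgshap}
H.~Jena, J.~Shivottam, and S.~Mishra.
QGShap: Quantum acceleration for faithful GNN explanations.
arXiv:2512.03099, 2025.

\bibitem{owen}
G.~Owen.
Multilinear extensions of games.
\emph{Management Science}, 18(5):64--79, 1972.

\bibitem{montanaro}
A.~Montanaro.
Quantum speedup of Monte Carlo methods.
\emph{Proceedings of the Royal Society A}, 471:20150301, 2015.

\bibitem{sanders}
Y.~R. Sanders, G.~H. Low, A.~Scherer, and D.~W. Berry.
Black-box quantum state preparation without arithmetic.
\emph{Physical Review Letters}, 122:020502, 2019.

\bibitem{berry}
D.~W. Berry et al.
Improved techniques for preparing eigenstates of fermionic Hamiltonians.
\emph{npj Quantum Information}, 4:22, 2018.

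\bibitem{quadrashap}
M.~Mohammadi, G.~Reznikov, P.~Sinitcyn, K.~Muandet, and S.~L. Chau.
QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time.
arXiv:2605.05870, 2026.

\bibitem{bbbv}
C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani.
Strengths and weaknesses of quantum computing.
\emph{SIAM Journal on Computing}, 26(5):1510--1523, 1997.

\bibitem{fejer}
L.~Fej\'er.
Mechanische Quadraturen mit positiven Cotesschen Zahlen.
\emph{Mathematische Zeitschrift}, 37:287--309, 1933.

\bibitem{plesch}
M.~Plesch and \v{C}.~Brukner.
Quantum-state preparation with universal gate decompositions.
\emph{Physical Review A}, 83:032302, 2011.

\end{thebibliography}

\appendix

\section{The Mean in the Complexity Bound}
\label{app:reading}

We justify the reading in Remark~\ref{rem:compare} with the hybrid argument of~\cite{bbbv}.

\begin{proposition}
Suppose an algorithm accesses the game only through $U_V^\pm$, their inverses and their controlled versions.
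It cannot, for all games, estimate $\Phi_i=\Phi_i^+-\Phi_i^-$ to within $\epsilon$ with probability $2/3$ at cost~\eqref{eq:original}.
This remains so for monotonic two-player games with $\Phi_i-V_{\min}>\epsilon$.
\end{proposition}

\begin{proof}
Let $\epsilon\le1/40$, $i=0$, $V_{\min}=0$ and $V_{\max}=1$.
For $c\in\{2\epsilon,5\epsilon\}$, define
\[
V(\emptyset)=V(\{0\})=0,\qquad V(\{1\})=\tfrac12,\qquad V(\{0,1\})=\tfrac12+2c .
\]
Then $\Phi_0=c$, so an estimate to within $\epsilon$ distinguishes the two games.
Implement $U_V^\pm$ exactly by rotating \texttt{Ut} through the angle $\arcsin\sqrt{V^\pm(S)}$.
This takes $O(1)$ gates, so~\eqref{eq:original} is $O(\epsilon^{-1/2}\log^2(1/\epsilon))$.

On $[1/2,3/4]$, the derivative of $\arcsin\sqrt v$ is less than $2$.
The circuits of the two games therefore differ by at most $12\epsilon$ in operator norm.
Defer all measurements and replace the calls one at a time.
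After $q$ calls, the two final states are at distance at most $12q\epsilon$, which also bounds the difference in probability of any event.
Distinguishing the games requires a difference of $1/3$.
Hence $q\ge1/(36\epsilon)$, a contradiction for small $\epsilon$.
\end{proof}

\section{Smaller Registers}
\label{app:space}

The intermediate error bound of~\cite{burge} has $\sqrt n$ where Lemma~\ref{lem:keys} has $n$.
This affects $\ell$ only by a constant factor, and it too has a short proof.

\begin{lemma}
In Lemma~\ref{lem:keys}, the error is also at most $(\pi/2)\sqrt n\,2^{-\ell}$.
\end{lemma}

\begin{proof}
Condition on $x_i$, and write $x_i=\sin^2\theta$ and $r(k)=\sin^2\theta'$ with angles in $[0,\pi/2]$.
Then $T$ is distributed as a measurement of $(\cos\theta\ket0+\sin\theta\ket1)^{\otimes n}$, and likewise $S$ with $\theta'$.
The conditional means of $f$ differ by at most the trace distance of these states, which is
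$\sqrt{1-\cos^{2n}(\theta-\theta')}\le\sqrt n\,|\theta-\theta'|$.
Each interval $[k2^{-\ell},(k+1)2^{-\ell}]$ contains $x_i$ with probability $2^{-\ell}$, and the lengths of the corresponding intervals of angles sum to $\pi/2$.
\end{proof}

The work qubits and the rounding error can also be reduced together.
We keep the rotation circuit of~\cite[Section~5]{burge} and replace its Riemann weights by those of Fej\'er's quadrature rule~\cite{fejer}.
We use the fact that any state of $\ell$ qubits can be prepared exactly with $O(2^\ell)$ gates and no auxiliary qubits~\cite{plesch}.

\begin{proposition}
There is a circuit on $n+\lceil\log_2(n+1)\rceil$ qubits, with $O(n\log 2n)$ gates and depending only on $n$, whose player register holds each $S$ with probability exactly $\gamma(n,|S|)$.
\end{proposition}

\begin{proof}
Let $\ell=\lceil\log_2(n+1)\rceil$ and $N=2^\ell$, so that $n<N\le2n$. For $0\le k<N$, put
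\[
\varphi_k=\frac{(k+\frac12)\pi}{N},\qquad
w_k=\frac1N\Biggl(1-\sum_{1\le u<N/2}\frac{2\cos(2u\varphi_k)}{4u^2-1}\Biggr).
\]
The $w_k$ are positive, because $\sum_{u\ge1}2/(4u^2-1)$ telescopes to $1$.
The vectors $(\cos d\varphi_k)_k$, $0\le d<N$, are orthogonal, with squared norm $N$ for $d=0$ and $N/2$ otherwise.
Hence, for $0\le d<N$,
\[
\sum_kw_k\cos(d\varphi_k)=\frac12\int_0^\pi\cos(d\varphi)\sin\varphi\,\mathrm d\varphi,
\]
since both sides equal $1/(1-d^2)$ for even $d$ and $0$ for odd $d$.
In particular, $\sum_kw_k=1$.
These cosines span the polynomials of degree less than $N$ in $y=\sin^2(\varphi/2)$.
With $y_k=\sin^2(\varphi_k/2)$, it follows that
\[
\sum_kw_k\,y_k^m(1-y_k)^{n-m}=\int_0^1y^m(1-y)^{n-m}\,\mathrm dy=\gamma(n,m).
\]
The last equality comes from conditioning on $x_i=y$ in the first paragraph of the proof of Lemma~\ref{lem:keys}.

Prepare $\sum_k\sqrt{w_k}\ket k$ with $O(N)$ gates.
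Then rotate each player qubit to $\cos(\varphi_k/2)\ket0+\sin(\varphi_k/2)\ket1$.
Since $\varphi_k$ is affine in the bits of $k$, this takes one fixed rotation and $\ell$ controlled rotations per player.
The last display is the probability of any given coalition of size $m$.
\end{proof}

With this circuit as Step~1, Theorem~\ref{thm:main} holds with $n\log 2n$ in place of $n\log(2n\Delta V/\epsilon)$.

\end{document}
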